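# 3-D Image Denoising At Sub-Voxel Distance From Ridges, Crossings And Trihedral Corners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three-dimensional (3-D) images contain places where several edge surfaces meet, and voxels near these places are the hardest to denoise. We consider an $n\times n\times n$ image observed with independent errors of bounded variance. The image is assumed to be piecewise Hölder, with jumps bounded away from zero and regions that are nowhere thin. We construct a procedure that attains the optimal uniform rate for images without edges, at all interior voxels outside a narrow layer around the edge surfaces. For surfaces of bounded curvature, and up to logarithmic factors, the layer has width $n^{-3/2}$ where at most two surfaces are nearby, $n^{-9/8}$ where three are nearby, and $n^{-1}$ near any other structure. The first two widths are below the voxel spacing. Under Gaussian noise we also determine, up to constants and in the minimax sense, which triples of widths can be attained. The first two widths cannot be minimized simultaneously. The procedure uses exhaustive search and known model constants, and is intended as a theoretical benchmark.

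*Key Words:* corners, edge structure, geometry of numbers, jump regression, median of means, minimax rate, singular points, uniform convergence.

## 1 Introduction

Magnetic resonance imaging and computed tomography produce noisy 3-D images on a regular grid of voxels. Noise is reduced by averaging neighboring voxels, which is safe only when they belong to the same object. This is difficult to ensure near an edge surface, and more so near a ridge, a corner or a crossing. This paper asks how close a voxel can be to such a structure and still be denoised as accurately as if the image had no edges.

Much of the existing theory concerns planar images or integrated losses. Korostelev and Tsybakov (1993) developed the minimax theory of edge estimation and showed that, in the worst case, a regular grid does not locate an edge more accurately than the grid spacing. Estimating intensities at the grid points is a different problem. For piecewise constant planar images, Polzehl and Spokoiny (2003) obtained near-optimal accuracy at grid points close to a smooth edge, and their work is the closest in spirit to ours. Hall et al. (2008) tracked planar edges through corners and vertices. Arias-Castro et al. (2012) gave mean squared error rates on grids of any dimension. Imaizumi and Fukumizu (2022) and Kim and Ohn (2026) allowed boundaries with corners, under random designs and integrated losses. Such losses do not control the error at an individual voxel near a corner.

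For 3-D images, Mukherjee and Qiu (2011) approximated the edge surface locally by a plane, two half-planes or a cone. Related procedures are those of Qiu and Mukherjee (2012) and of Moeini et al. (2026), who fit three planes in each patch. The main result of Mukherjee and Qiu (2011, Theorem 3.2) is a uniform error bound $O(h^2)$ at distance more than $h$ from the edges, where $h$ is their bandwidth. Its conditions force $h\gg n^{-1/6}$. Closer to the edges it gives only a pointwise bound $O(h)$, and it excludes a fixed neighborhood of the singular points, which include all crossings and trihedral corners. Those authors left the singular points as an open problem.

We obtain a uniform bound that reaches these structures. Suppose the image is piecewise Hölder of order $\beta$, its jumps are bounded below, and its regions are nowhere thin, as specified in (A1)–(A3) below. Then our error is almost surely $O\{(\log n/n^3)^{\beta/(2\beta+3)}\}$, uniformly over the interior voxels outside a layer around the edge surfaces. For surfaces of bounded curvature, the following widths are attained together.

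| Surfaces near the voxel | Typical structures | Order of the width |
|---|---|---|
| at most two | face, ridge, valley, crossing | $(\log n/n^3)^{1/2}$ |
| three | trihedral corner, triple crossing | $(\log n/n^3)^{3/8}$ |
| no restriction | cone, pyramid | $(\log n/n^3)^{1/3}$ |

For a single surface, the first line is the 3-D counterpart of the result of Polzehl and Spokoiny. The third line comes from averaging over small balls. To our knowledge, three things are new: the first width persists where two surfaces meet, a sub-voxel width is possible where three meet, and the attainable triples of widths can be characterized. The characterization shows, for example, that the minimax exponent $3/8$ can be raised only by widening the layer around ordinary faces.

The procedure has three steps. It first fits a piecewise constant template, built from a few planes, around the given voxel. It then forms a rough estimate of the intensity there. Finally, it fits a polynomial on a nearby ball of matching intensity. The analysis rests on a combinatorial fact, Lemma 2: two templates that disagree at the central voxel must disagree at a number of voxels proportional to the smaller of their depths, whatever the positions of their planes.

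Section 2 describes the procedure, Section 3 states its properties, and Section 4 gives examples. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

Section 2.1 introduces the model and the local averages that we use. Templates are defined in Section 2.2, the full procedure in Section 2.3, and its parameters in Section 2.4.

### 2.1 The model and robust local means

We observe
$$\xi(x)=f(x)+\varepsilon(x),\qquad x\in X_n=\{1/n,2/n,\dots,1\}^3. \tag{1}$$
The errors are independent, with mean zero and variance at most $\sigma^2$, where $\sigma>0$. Points of $X_n$ are called voxels. Let $\Omega=[0,1]^3$, and let $B(x,t)$ be the closed ball with center $x$ and radius $t$. We fix $\epsilon\in(0,1/4)$ and estimate $f$ at the voxels of $\Omega_\epsilon=[\epsilon,1-\epsilon]^3$.

The cube $\Omega$ is partitioned into finitely many regions $\Lambda_l$. The edge set $D$ is the union of their boundaries relative to $\Omega$. Fix positive constants $\beta,L,\Delta,r_0$ and $\theta\le1$, and let $m$ be the largest integer smaller than $\beta$. The class $\mathcal F$ consists of the images that satisfy the following conditions.

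**(A1)** For each $y\in\Lambda_l$ there is a polynomial $P_y$ of degree at most $m$ such that, for all $z\in\Lambda_l$,
$$|f(z)-P_y(z)|\le L|z-y|^\beta,\qquad |f(z)-f(y)|\le L|z-y|^{\beta\wedge1}.$$

**(A2)** If $y$ and $z$ lie in different regions and $|y-z|\le r_0$, then $|f(y)-f(z)|\ge\Delta$.

**(A3)** If $y\in\Lambda_l$, $0<t\le r_0$ and $B(y,t)\subset\Omega$, then $\Lambda_l\cap B(y,t)$ contains a ball of radius $\theta t$.

To describe smooth parts of $D$, fix $\gamma\in(1,2]$ and $\kappa\ge1$. A *sheet* is a set $\Gamma=\{\phi=0\}$, where $\phi\in C^1(\mathbb R^3)$ satisfies
$$|\nabla\phi|\le\kappa,\qquad |\nabla\phi(y)-\nabla\phi(z)|\le\kappa|y-z|^{\gamma-1},\qquad |\phi|\ge d(\cdot,\Gamma)\ \text{ on }\Omega .$$
Planes, circular cylinders and compact $C^2$ surfaces without boundary are sheets with $\gamma=2$ and a suitable $\kappa$.

Because the errors have only two moments, we average by the median of means (Nemirovsky and Yudin 1983). Fix an integer $K\ge3$. Let $\ell$ be the least odd integer with
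$$\ell\ge8\log\{n^2(n^3+1)^{8K+4}\},$$
so that $\ell\asymp\log n$. Let $\mathcal T$ be the family of sets of at least $\ell$ voxels that are cut out of $X_n$ by one ball and at most $2K$ open half-spaces.

Split each $T\in\mathcal T$, in a fixed way, into $\ell$ blocks whose sizes differ by at most one. For a function $\psi$ on $X_n$, let $M_T(\psi)$ be the median of its block means. For a ball $B$, write $M_B=M_{B\cap X_n}(\xi)$. Define
$$\lambda(N)=\sigma(8\ell/N)^{1/2},\qquad \mathcal E_n=\{|M_T(\varepsilon)|\le\lambda(|T|)\text{ for all }T\in\mathcal T\}. \tag{2}$$

### 2.2 Local approximation by templates

Let $\mathbb L=n^{-1}\mathbb Z^3$ and fix a radius $r\in(0,\epsilon)$. A *template* $g$ consists of vectors $a_1,\dots,a_k\in\mathbb R^3$, with $2\le k\le K$, and a function $F:\{-1,1\}^k\to\mathbb R$. We call the $a_i$ its *forms*; they may be zero.

The *state* of $a_i$ at a point $u$ is $-1$ if $a_i\cdot u<1$, and $+1$ if $a_i\cdot u>3$. It is undefined in the slab $1\le a_i\cdot u\le3$, which leaves room for a curved edge. The *cell* $C_s$ is the set of points of $\mathbb L\cap B(0,r)$ whose vector of states is $s$. We put $g(u)=F(s)$ for $u\in C_s$. In particular, $g(0)=F(-1,\dots,-1)$.

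The *depth* of the template is
$$N(g)=\min_{1\le i\le k}|\mathbb L\cap E_i|,\qquad E_i=\{u:\ |u|\le r,\ |a_j\cdot u|\le1\text{ for all }j\ne i\}. \tag{3}$$
Symmetric bodies of this kind go back to Macbeath (1952). Each $E_i$ omits one form, and this is why two surfaces will cost no more than one.

At a voxel $x$, the *score* of $g$ is
$$S(g)=\lambda(N(g))+\max_s\ \max_{T\in\mathcal T,\ T\subset x+C_s}\big[\,|M_T(\xi)-F(s)|-\lambda(|T|)\,\big]_+ , \tag{4}$$
where an empty maximum is zero. The second term is a multiscale check of the residuals, as in Davies and Kovac (2001) and Polzehl and Spokoiny (2003). The first term favors deep templates.

Let $C_0=4^K/c_0$, where $c_0=c_0(K)$ is given in Lemma 2. Let $\widehat g$ minimize (4) among templates of depth at least $C_0\ell$, and put
$$\widetilde f(x)=\widehat g(0). \tag{5}$$
If there is no such template, put $\widetilde f(x)=0$. The minimum exists, because there are finitely many possible systems of cells and depths, and for each of them the score is nonnegative and piecewise linear in $F$. Here and below, ties are broken by a fixed measurable rule.

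### 2.3 The denoising procedure

The procedure uses two further radii, $t_n$ and $h_n$. At each voxel $x\in\Omega_\epsilon$ it proceeds as follows.

1. Compute $\widetilde f(x)$ by (5).

2. Consider the values $M_B$ for all balls $B\subset B(x,t_n)$ of radius $\theta t_n$. If their range is at most $\Delta/10$, put $\bar f(x)=M_{B(x,\theta t_n)}$. Otherwise put $\bar f(x)=\widetilde f(x)$.

3. Say that a ball $B(y,\theta h_n)\subset B(x,h_n)$ *matches* if $|M_B-\bar f(x)|\le\Delta/2$ for every ball $B$ of radius $\theta^2h_n/2$ inside it. If no ball matches, put $\widehat f(x)=\bar f(x)$. Otherwise choose one and let $O=B(y,\theta h_n/2)$. Put $\widehat f(x)=\widehat P(x)$, where $\widehat P$ minimizes the piecewise linear criterion
$$S_O(P)=\max_{T\in\mathcal T,\ T\subset O}\big[\,|M_T(\xi-P)|-\lambda(|T|)\,\big]_+ \tag{6}$$
over polynomials of degree at most $m$.

### 2.4 Selection of the parameters

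Let $0<\delta_1\le\delta_2\le\delta_3$ be three target widths, which depend on $n$ and tend to zero. We take
$$\rho=\delta_1^{1/\gamma},\qquad r=\frac{\rho}{2\kappa},\qquad t_n=\frac{C_*\ell^{1/3}}{n},\qquad h_n=\Big(\frac{\log n}{n^3}\Big)^{1/(2\beta+3)}. \tag{7}$$
The constant $C_*$ is large enough that every ball of radius $\theta t_n$ in $\Omega$ contains $N\ge\ell$ voxels, with $\lambda(N)\le\Delta/40$. The choice $K=3$ suffices for all the rates below.

## 3 Statistical Properties

Let $\mathcal G(f)$ be the set of voxels $x\in\Omega_\epsilon$ that satisfy at least one of the following conditions.

**(G1)** $D\cap B(x,\rho)$ is covered by at most two sheets, each at distance at least $\delta_1$ from $x$.

**(G2)** $D\cap B(x,\rho)$ is covered by at most three sheets, each at distance at least $\delta_2$ from $x$.

**(G3)** $d(x,D)\ge\delta_3$.

The sheets may depend on $x$. Distances are measured to the whole sheets, including their continuations beyond a ridge. The procedure is not told which condition holds. Define
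$$V_n=n^3\min\{\delta_1\rho^2,\ \delta_2^2\rho,\ \delta_3^3\}.$$

**Theorem 3.1.** Under model (1) with $n\ge2$, we have $P(\mathcal E_n)\ge1-n^{-2}$. On $\mathcal E_n$, the following hold for all $r\in(0,\epsilon)$ and all voxels $x\in\Omega_\epsilon$.

(i) For every function $f$ and every template $g$ with $N(g)\ge C_0\ell$,
$$|\widetilde f(x)-f(x)|\le C\Big\{\max_u|f(x+u)-g(u)|+\lambda(N(g))\Big\}.$$
The maximum is over the cells of $g$, and $C$ depends only on $K$.

(ii) Assume (A1). Let $j\in\{1,2\}$ and $2\kappa r^\gamma\le\delta\le2\kappa r$. Suppose that $D\cap B(x,r)$ is covered by at most $j+1$ sheets, each at distance at least $\delta$ from $x$. If $n^3\delta^jr^{3-j}\ge C'\log n$, then
$$|\widetilde f(x)-f(x)|\le C'\Big\{r^{\beta\wedge1}+\Big(\frac{\log n}{n^3\delta^jr^{3-j}}\Big)^{1/2}\Big\},$$
where $C'$ depends only on $K,\kappa,L$ and $\sigma$. ∎

**Theorem 3.2.** There are constants $C_1$ and $C_2$, depending only on the fixed constants of Section 2.1, with the following property. If $V_n\ge C_1\log n$, then for all large $n$, on $\mathcal E_n$ and for every $f\in\mathcal F$, the procedure with parameters (7) satisfies
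$$\max_{x\in\mathcal G(f)}|\widehat f(x)-f(x)|\le C_2\Big(\frac{\log n}{n^3}\Big)^{\beta/(2\beta+3)}.$$
In particular, almost surely this bound holds for all large $n$. ∎

**Theorem 3.3.** Let the errors be $N(0,\sigma^2)$. Assume $\kappa\ge\kappa_0$ and $\theta\le\theta_0$, where $\kappa_0$ and $\theta_0$ are positive absolute constants. Put
$$\pi_n(u)=\inf_{\check f}\ \sup_{f\in\mathcal F}\ P_f\Big(\max_{x\in\mathcal G(f)}|\check f(x)-f(x)|\ge u\Big),$$
where the infimum is over all estimators. There are constants $c_1,c_2>0$ such that:

(i) if $V_n\le c_1\log n$, then $\liminf_n\pi_n(\Delta/2)\ge1/2$;

(ii) for any widths, $\liminf_n\pi_n(c_2h_n^\beta)\ge1/2$. ∎

Theorem 3.1 uses neither (A2) nor (A3). It therefore also applies where a jump fades to zero or where two sheets enclose a cusp, although its bound can be larger than that of Theorem 3.2.

Theorems 3.2 and 3.3 show that, up to constants, the attainable widths are exactly those with
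$$\delta_1^{1+2/\gamma}\gtrsim\frac{\log n}{n^3},\qquad \delta_2^2\,\delta_1^{1/\gamma}\gtrsim\frac{\log n}{n^3},\qquad \delta_3^3\gtrsim\frac{\log n}{n^3}. \tag{8}$$
When (8) holds with a large constant, we obtain the optimal uniform rate for smooth functions (Stone 1982). When one of the inequalities fails by a large enough factor, no estimator is uniformly consistent over $\mathcal F$.

The second inequality involves two widths. For $\gamma=2$, the smallest $\delta_1$ leads to the table in Section 1. At the other extreme, $\delta_2$ can be reduced to order $(\log n/n^3)^{2/5}$, but then $\delta_1$ must be of the same order.

Compared with Theorem 3.2 of Mukherjee and Qiu (2011), and ignoring logarithms, the uniform error falls from more than $n^{-1/3}$ to $n^{-3/5}$ for $\beta=1$, and to $n^{-6/7}$ for $\beta=2$. The excluded layer shrinks from more than $n^{-1/6}$ to the widths in (8). No fixed neighborhood of a crossing or corner is removed, and two error moments replace four. On the other hand, our conditions are quantitative and are not all implied by theirs. The proof uses (A1)–(A3) only within distance $\max(r,t_n,h_n)$ of $x$, so a failure of these conditions elsewhere does not affect the bound at $x$.

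## 4 Examples

We apply Theorem 3.2 with $\gamma=2$ and the widths in the table of Section 1.

The first test image of Mukherjee and Qiu (2011) is a polynomial plus the indicator of the union of a cube and a cylinder. It satisfies (A1)–(A3) for every $\beta$, and its edge set is covered by eight planes and one cylinder. For large $n$, two of these sheets cover $D\cap B(x,\rho)$ unless $x$ is within $\sqrt3\rho$ of a corner of the cube, where three suffice. Up to logarithms, the width is therefore $n^{-3/2}$ along the faces, ridges and circular valleys, and $n^{-9/8}$ near the eight corners.

Next, let $f=\sum_{i=1}^3 2^iI(\phi_i>0)$, where the three sheets $\{\phi_i=0\}$ meet transversally. Four regions meet along each crossing curve and eight at each triple point, so all these points are singular in the sense of Mukherjee and Qiu (2011). Condition (G1) gives the same width along the crossing curves as along a face, and (G2) applies near the triple points.

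Finally, near the vertex of a cone or of a pyramid with many faces, (G3) applies. It needs no smoothness of $D$ and gives a width of order $(\log n)^{1/3}$ voxel spacings.

## 5 Concluding Remarks

We have determined, for the class $\mathcal F$, how close to one, two, three or more edge surfaces uniform denoising remains possible. Several limitations should be noted. The procedure searches exhaustively, needs the model constants, and involves a very large constant $C_0$, so we make no claim about practical image sizes. The model has point sampling without blur, and we estimate intensities at voxels rather than the set $D$. The lower bounds are minimax, and those for $\delta_2$ and $\delta_3$ use ribs and pyramids that shrink with $n$. Smaller widths may be possible for a class that excludes such features, or for surfaces with $\gamma>2$.

## Appendix: Proofs

### A.1 Three lemmas

The first lemma is the classical pigeonhole argument of the geometry of numbers (see Cassels 1959).

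**Lemma 1.** Let $E\subset\mathbb R^3$ be a convex body symmetric about $0$, and let $0<\eta\le1$. Then
$$|\mathbb L\cap E|\ge n^3\operatorname{vol}(E)/8,\qquad |\mathbb L\cap\eta E|\ge(\eta/5)^3|\mathbb L\cap E|.$$

*Proof.* By averaging, some translate of $E/2$ contains at least $n^3\operatorname{vol}(E)/8$ lattice points. Subtracting one of them from each gives that many points of $\mathbb L\cap E$. For the second bound, cover $E$ by at most $(1+4/\eta)^3\le(5/\eta)^3$ translates of $\eta E/2$, and subtract in the same way within the translate that contains the most lattice points. ∎

**Lemma 2.** Put $p=2K$, $Q=(8p^2)^{p^2}$ and $c_0=(2Q+1)^{-p}(5pQ)^{-3}$. Let $g$ and $g'$ be templates of the same radius with $g(0)\ne g'(0)$. Then at least $c_0\min\{N(g),N(g')\}$ points $u$ lie in a cell of each template and satisfy
$$|g(u)-g'(u)|\ge2^{-K-1}|g(0)-g'(0)|.$$

*Proof.* Let $g$ have forms $a_1,\dots,a_k$ and values $F$, and let $g'$ have forms $b_1,\dots,b_{k'}$ and values $F'$. Together they have at most $2^{K+1}$ values. So between $g(0)$ and $g'(0)$ there is an open interval of length $2^{-K-1}|g(0)-g'(0)|$ that contains no value. Replace every value by 0 or 1, according to the side of this interval on which it lies.

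Let $Z$ be the set of points where both new templates are defined and differ, and let $N=\min\{N(g),N(g')\}$. We suppose that $|Z|<c_0N$ and derive a contradiction.

*Step 1: vectors whose combinations avoid $Z$.* This step uses random sums, as in the self-correction argument of Blum et al. (1993). The two templates have $k+k'\le p$ bodies of the form (3). For each such body $E$, choose a vector uniformly from $\mathbb L\cap(pQ)^{-1}E$, independently of the others. By Lemma 1, each vector has at least $(5pQ)^{-3}N$ possible values. Hence an integer combination of these vectors, with coefficients not all zero, lies in $Z$ with probability at most
$$(5pQ)^3|Z|/N<(2Q+1)^{-p}.$$
We can therefore fix the vectors so that no such combination with coefficients in $[-Q,Q]$ lies in $Z$.

*Step 2: separating magnitudes.* We multiply each vector by a power of $8p^2$ between $1$ and $Q$, so that every form $\alpha$ of either template has two properties:

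- For each resulting vector $z$, either $|\alpha\cdot z|<1/p$ or $|\alpha\cdot z|>8$. In the second case we call $z$ *active* for $\alpha$, with *strength* $|\alpha\cdot z|$.
- The strengths of any two vectors active for $\alpha$ differ by a factor greater than $2p$.

To achieve this, treat the vectors in turn. For the current vector, each form forbids at most $p$ intervals of values of $|\alpha\cdot z|$: the interval $[1/p,8]$, and $[A/(2p),2pA]$ for each earlier strength $A$. The endpoints of each interval have ratio less than $8p^2$, so it excludes at most one power. At most $p^2$ of the $p^2+1$ available powers are excluded.

Call the resulting vectors $v_1,\dots,v_k$ for $g$ and $w_1,\dots,w_{k'}$ for $g'$. Each lies in $p^{-1}$ times its body. Consequently,
$$v_i\text{ is not active for }a_j,\ \text{ and }\ w_i\text{ is not active for }b_j,\qquad j\ne i. \tag{9}$$

By a *sum* we mean a nonempty sum of these vectors, each used at most once and with either sign. Every sum $u$ lies in $\mathbb L\cap B(0,r)$. If none of its terms is active for $\alpha$, then $|\alpha\cdot u|<1$, and the state of $\alpha$ is $-1$. Otherwise, let $A$ be the largest strength among its terms. Then $|\alpha\cdot u|>A/2-1>3$, and the state is the sign of $\alpha$ on that strongest term. Thus both templates are defined at every sum, and Step 1 gives
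$$g(u)=g'(u)\quad\text{at every sum }u. \tag{10}$$

*Step 3: a degenerate case.* Suppose that, for some $i$, either $F$ does not depend on its $i$th argument or $v_i$ is not active for $a_i$. By (9), adding the term $\pm v_i$ then does not change $g$.

Choose $v=\pm v_i$ and $w=\pm w_1$ with $b_1\cdot v\le0$ and $b_1\cdot w\le0$. The state of $b_1$ is $-1$ at each of $0,v,w,v+w$, and $w$ is active for no other $b_j$. Hence $g'(v+w)=g'(v)$ and $g'(w)=g'(0)$. With (10), this gives
$$g(0)=g(v)=g'(v)=g'(v+w)=g(v+w)=g(w)=g'(w)=g'(0),$$
a contradiction. The same argument applies with the templates exchanged. So we may assume that $F$ and $F'$ depend on all their arguments, that each $v_i$ is active for $a_i$, and that each $w_i$ is active for $b_i$.

*Step 4: matching the forms.* On the sums $\pm v_1\pm\dots\pm v_k$, the value of $g$ depends on each of the $k$ signs. By (10), so does that of $g'$. Hence each $v_i$ is the strongest active $v$-vector of some form $b_j$, and $k\le k'$. By symmetry $k=k'$, and each $w_i$ is the strongest active $w$-vector of some form $a_j$.

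Thus every form has a *pair*, consisting of its strongest active $v$-vector and its strongest active $w$-vector. The pairs of $a_1,\dots,a_k$ are disjoint, and so are those of $b_1,\dots,b_k$. Call the stronger member of a form's pair its *leader*.

On sums that use all $2k$ vectors, $g$ depends on exactly the signs of the leaders of the $a_i$, and $g'$ on exactly the signs of the leaders of the $b_i$. By (10), the two sets of leaders coincide. Renumber the $b_i$, together with the $w_i$ and the arguments of $F'$, so that $a_i$ and $b_i$ have the same leader $z_i$. Put
$$e_i=\operatorname{sgn}(a_i\cdot z_i)\operatorname{sgn}(b_i\cdot z_i).$$
Then (10) gives
$$F'(e_1s_1,\dots,e_ks_k)=F(s_1,\dots,s_k)\quad\text{for all }s. \tag{11}$$

For each $i$, fix states $s^{(i)}_j$, $j\ne i$, at which $F$ changes with its $i$th argument. Call a sum *$i$-critical* if, for all $j\ne i$, the form $a_j$ has state $s_j^{(i)}$ and $b_j$ has state $e_js_j^{(i)}$. By (10) and (11),
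$$\text{state of }b_i=e_i\times\text{state of }a_i\quad\text{at every $i$-critical sum.} \tag{12}$$

*Step 5: the pairs agree.* We claim that $a_i$ and $b_i$ both have the pair $(v_i,w_i)$, and that
$$\operatorname{sgn}(b_i\cdot z)=e_i\operatorname{sgn}(a_i\cdot z)\quad\text{for }z=v_i\text{ and }z=w_i. \tag{13}$$
The leader $z_i$ is active for both forms, so it is $v_i$ or $w_i$ by (9). By symmetry, suppose $z_i=v_i$. Let $w$ be the other member of the pair of $a_i$. Since the pairs are disjoint, $w$ is not a leader.

Choose the signs in $\tau=\sum_{j\ne i}\pm z_j$ so that each $a_j$, $j\ne i$, has state $s_j^{(i)}$. Both sums $\tau\pm w$ are $i$-critical. Neither contains $v_i$, so the state of $a_i$ at $\tau\pm w$ is $\pm\operatorname{sgn}(a_i\cdot w)$. By (12), the state of $b_i$ also changes with the sign of $w$. So $w$ is active for $b_i$ and determines its state there. Now (9) gives $w=w_i$, and (12) gives (13).

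*Step 6: the contradiction.* Since $F(-1,\dots,-1)\ne F'(-1,\dots,-1)$, equation (11) shows that $e_i=-1$ for some $i$. Form the sums
$$v=\sum_{j\ne i}\pm v_j,\qquad w=\sum_{j\ne i}\pm w_j,$$
with signs chosen so that $a_j$ has sign $s_j^{(i)}$ on the $j$th term of each. They are nonempty because $k\ge2$. By Step 5, each of $v$, $w$ and $v+w$ is $i$-critical. So $a_i$ and $b_i$ have opposite states at all three.

No term of $v$ is active for $a_i$. Hence $a_i$ has state $-1$ at $v$, and $b_i$ has state $+1$ there. Likewise no term of $w$ is active for $b_i$, so $a_i$ has state $+1$ at $w$. At $v+w$, the form $a_i$ has the same active terms as at $w$, and $b_i$ has the same active terms as at $v$. Both therefore have state $+1$ at $v+w$, which is a contradiction. ∎

**Lemma 3.** Assume (A1). Let $x\in\Omega_\epsilon$ be a voxel, $j\in\{1,2\}$ and $2\kappa r^\gamma\le\delta\le2\kappa r$. Suppose that $D\cap B(x,r)$ is covered by at most $j+1$ sheets, each at distance at least $\delta$ from $x$. Then there is a template $g$ with
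$$\max_u|f(x+u)-g(u)|\le L(2r)^{\beta\wedge1},\qquad N(g)\ge\frac{n^3}{6}\Big(\frac{\delta}{2\kappa}\Big)^jr^{3-j}.$$

*Proof.* For each sheet $\{\phi_i=0\}$, put $a_i=-2\nabla\phi_i(x)/\phi_i(x)$. Add zero forms until there are $j+1$ forms. Since $|\phi_i(x)|\ge\delta$, we have $|a_i|\le2\kappa/\delta$.

If $|u|\le r$ and $\phi_i(x+u)=0$, then
$$|\phi_i(x)+\nabla\phi_i(x)\cdot u|\le\kappa r^\gamma\le|\phi_i(x)|/2,$$
which means that $1\le a_i\cdot u\le3$. Each set $x+C_s$ is therefore contained in a convex set that misses $D$, and hence in one region. Let $F(s)$ be the value of $f$ at any of its points, or zero if it is empty. The first bound follows from (A1).

Each body $E_i$ involves only $j$ forms, whose common kernel has dimension at least $3-j$. So $E_i$ contains an octahedron with $3-j$ orthogonal semi-axes of length $r$ and $j$ of length $\delta/(2\kappa)$. Its volume is $\frac43(\delta/2\kappa)^jr^{3-j}$, and Lemma 1 gives the second bound. ∎

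### A.2 Proof of Theorem 3.1

Every block of $T\in\mathcal T$ has at least $|T|/(2\ell)$ voxels. By Chebyshev's inequality, its mean error exceeds $\lambda(|T|)$ in absolute value with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $e^{-\ell/8}$. Balls and half-spaces in $\mathbb R^3$ each have Vapnik–Chervonenkis dimension 4, so $|\mathcal T|\le(n^3+1)^{4(2K+1)}$ by the lemma of Sauer (1972). The choice of $\ell$ now gives $P(\mathcal E_n)\ge1-n^{-2}$.

The functional $M_T$ is monotone and commutes with the addition of constants. On $\mathcal E_n$, every function $\psi$ therefore satisfies
$$\min_T\psi-\lambda(|T|)\le M_T(\psi+\varepsilon)\le\max_T\psi+\lambda(|T|). \tag{14}$$

Let $g$ be as in (i), and put $b=\max_u|f(x+u)-g(u)|$. By (14),
$$S(\widehat g)\le S(g)\le b+\lambda(N(g)).$$
Suppose that $\widehat g(0)\ne g(0)$, and put $N=\min\{N(g),N(\widehat g)\}$. There are at most $4^K$ pairs of cells. By Lemma 2, some cell of $g$ and some cell of $\widehat g$ have at least $N/C_0\ge\ell$ common points, and their values differ by at least $2^{-K-1}|\widehat g(0)-g(0)|$.

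The translate $T$ of this intersection by $x$ belongs to $\mathcal T$. Comparing both values with $M_T(\xi)$ gives
$$2^{-K-1}|\widehat g(0)-g(0)|\le S(\widehat g)+S(g)+2\lambda(|T|)\le(2+2C_0^{1/2})S(g),$$
because $\lambda(|T|)\le C_0^{1/2}\lambda(N)$ and $\lambda(N)\le\max\{S(g),S(\widehat g)\}=S(g)$. Since $|g(0)-f(x)|\le b$, part (i) follows. Part (ii) follows from (i) and Lemma 3. ∎

### A.3 Proof of Theorem 3.2

We work on $\mathcal E_n$. All bounds are uniform over $f\in\mathcal F$ and $x\in\mathcal G(f)$. Let $\Lambda$ be the region containing $x$.

*The rough estimate.* We first show that, for large $n$,
$$|\bar f(x)-f(x)|\le\Delta/4. \tag{15}$$
By (14) and (A1), every ball $B\subset\Lambda\cap B(x,t_n)$ of radius $\theta t_n$ satisfies $|M_B-f(x)|\le\Delta/20$. By (A3), such a ball exists. So whenever the range in step 2 of the procedure is at most $\Delta/10$, the error of $\bar f(x)$ is at most $3\Delta/20$.

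If $C_1$ is large, then $\delta_3>t_n$. Under (G3) we then have $B(x,t_n)\subset\Lambda$, so the range is indeed at most $\Delta/10$.

It remains to bound the error of $\widetilde f(x)$ under (G1) or (G2). By (7), $2\kappa r^\gamma\le\delta_1\le\rho=2\kappa r$. Apply Lemma 3 with $j=1$ and $\delta=\delta_1$ under (G1), and with $j=2$ and $\delta=\min(\delta_2,\rho)$ under (G2). Since $\rho^3\ge\delta_1\rho^2$, in both cases
$$N(g)\ge\frac{n^3\delta^j\rho^{3-j}}{48\kappa^3}\ge\frac{V_n}{48\kappa^3}.$$
The approximation error of $g$ tends to zero. For large $C_1$ and $n$, Theorem 3.1(i) gives $|\widetilde f(x)-f(x)|\le\Delta/4$. This proves (15).

*The matching ball.* A ball of radius $\theta^2h_n/2$ contains at least a constant times $(nh_n)^3$ voxels, and $(nh_n)^3/\ell\to\infty$. By (A3), $\Lambda\cap B(x,h_n)$ contains a ball of radius $\theta h_n$. By (14), (15) and (A1), this ball matches.

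Now let $B(y,\theta h_n)$ be any matching ball, and suppose that $O$ contains a point $z\notin\Lambda$. By (A3), the ball $B(z,\theta h_n/2)\subset B(y,\theta h_n)$ contains a ball $B$ of radius $\theta^2h_n/2$ in the region of $z$. Then $M_B=f(z)+o(1)$. By (A2) and (15),
$$|M_B-\bar f(x)|\ge3\Delta/4-o(1),$$
which contradicts matching. Hence $O\subset\Lambda$.

*The polynomial fit.* By (14) and (A1), $S_O(\widehat P)\le S_O(P_x)\le Lh_n^\beta$. Put $U=\widehat P-P_x$ and $\|U\|=\max_O|U|$. All norms on polynomials of degree at most $m$ are equivalent. After rescaling by $h_n$, this gives
$$|U(x)|\le C\|U\|,\qquad \max_O|\nabla U|\le C\|U\|/h_n,$$
with $C$ depending only on $m$ and $\theta$. So $O$ contains a ball of radius $ch_n$, with $c=c(m,\theta)>0$, on which either $U\ge\|U\|/2$ or $U\le-\|U\|/2$. Let $T$ be its set of voxels. Monotonicity of $M_T$ gives
$$\|U\|/2\le|M_T(\xi-P_x)-M_T(\xi-\widehat P)|\le2Lh_n^\beta+2\lambda(|T|)=O(h_n^\beta).$$
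Since $U(x)=\widehat f(x)-f(x)$, the bound follows. The almost sure statement follows from the Borel–Cantelli lemma. ∎

### A.4 Proof of Theorem 3.3

We use the standard reduction to testing against a mixture (see Tsybakov 2009). Suppose that $f_0,\dots,f_H\in\mathcal F$ and voxels $x_1,\dots,x_H$ have the following properties:

(a) $x_j\in\mathcal G(f_0)\cap\mathcal G(f_j)$ and $|f_j(x_j)-f_0(x_j)|\ge2u$.

(b) The differences $f_j-f_0$ have disjoint supports in $X_n$, and $\sum_{X_n}(f_j-f_0)^2\le\sigma^2J$.

Under $P_{f_0}$, the likelihood ratios are independent, with mean one and second moment at most $e^J$. So the $\chi^2$ divergence of $H^{-1}\sum_{j\ge1}P_{f_j}$ from $P_{f_0}$ is at most $e^J/H$.

Consider the event that $|\check f(x_j)-f_0(x_j)|<u$ for all $j$. An error below $u$ on $\mathcal G(f_0)$ under $f_0$ implies this event. An error below $u$ on $\mathcal G(f_j)$ under $f_j$ implies its complement. Hence $\pi_n(u)\ge1/2-o(1)$ whenever $e^J/H\to0$.

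For (ii), take $f_0=0$ and $H\asymp h_n^{-3}$ disjoint smooth bumps of radius $h_n$ and height $2c_2h_n^\beta$, centered at voxels of $\Omega_\epsilon$. These images have no edges, and they lie in $\mathcal F$ for small $c_2$. Since $J\le Cc_2^2\log n$, we have $e^J/H\to0$ for small $c_2$.

For (i), put $\zeta=c_1\log n$ and $R=n\rho$. Let $o$ be a voxel nearest to the center of $\Omega$. In each of three cases we construct images $f_j=\Delta I_{A_j}$ and $H\ge n^{1/3}$ voxels $x_j$ within distance $1/5$ of $o$. They will satisfy (a) with $u=\Delta/2$. The differences $f_j-f_0$ will be supported on disjoint sets of at most $C\zeta$ voxels, with $C$ absolute. For small $c_1$ we can then take $J=\frac14\log n$, which proves (i).

Every $A_j$ will be the region below a Lipschitz graph, in linear coordinates, with the Lipschitz constant and the distortion of the coordinates bounded by absolute constants. So $A_j$ and its complement satisfy (A3) for an absolute $\theta_0$, and $f_j\in\mathcal F$.

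The first two cases share a construction. Take orthonormal coordinates $(\omega_1,\omega_2,\omega_3)$ centered at $o$, and voxels $x_j$ on the $\omega_1$-axis that are more than $2\rho$ apart. Fix a smooth function $\varphi:\mathbb R^2\to[0,1]$ supported in the unit disc, with $\varphi(0)=1$. For $j\ge1$, put
$$A_j=\Big\{\omega_3<\psi(\omega_2)-4\delta_1\varphi\Big(\frac{\omega_1-\omega_1(x_j)}{\rho},\frac{\omega_2}{\rho}\Big)\Big\}, \tag{16}$$
where $|\psi|\le\delta_1$ and $|\psi'|,|\psi''|\le2\delta_1$.

Because $\delta_1=\rho^\gamma$, the boundary of $A_j$ is one sheet for an absolute $\kappa_0$. It lies in $\{|\omega_3|\le5\delta_1\}$. Its slope tends to zero and it passes at least $3\delta_1$ below $x_j$, so its distance from $x_j$ is at least $\delta_1$. Thus $x_j\notin A_j$, and $x_j$ satisfies (G1) for $f_j$.

*Case 1: $n^3\delta_1\rho^2\le\zeta$.* In this case every image will have a single edge sheet, and we use only (G1). We may therefore increase $\delta_1$, and with it $\rho$, until $n^3\delta_1\rho^2=\zeta$. Then, for large $n$,
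$$R\ge n^{(\gamma-1)/(\gamma+2)},\qquad \rho\le(\zeta/n^3)^{1/4}.$$
Put $q=\lfloor R/(10\sqrt\zeta)\rfloor$. Then $q\to\infty$ and $n\delta_1=\zeta/R^2\le1/(100q^2)$.

Take the $\omega_3$-axis along $(1,q,q^2)$ and the $\omega_1$-axis along $(q,-1,0)$. Let $\psi\equiv\delta_1$ and $A_0=\{\omega_3<\delta_1\}$. Each $x_j$ lies in $A_0$ and satisfies (G1) for $f_0$.

The voxels lie in layers of constant $\omega_3$, which are at least $1/(2nq^2)\ge50\delta_1$ apart. So $f_j$ and $f_0$ differ only at voxels of the layer $\omega_3=0$ within distance $\rho$ of $x_j$.

A nonzero integer solution of $u_1+qu_2+q^2u_3=0$ has length at least $q$. Indeed, $q$ divides $u_1$, and if $u_1=0$ then $u_2=-qu_3$. Hence the number of differing voxels is at most $(1+2R/q)^2\le C\zeta$. Consecutive voxels on the $\omega_1$-axis are at most $2q/n\le\rho$ apart, so we can take $H$ of order $1/\rho$, which exceeds $n^{1/3}$.

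*Case 2: $n^3\delta_1\rho^2>\zeta$ and $n^3\delta_2^2\rho\le\zeta$.* Again $R\ge n^{(\gamma-1)/(\gamma+2)}$. Also $\delta_1^3\le\delta_2^2\rho\le\zeta/n^3$, so $\rho\le\delta_1^{1/2}\le\zeta^{1/6}n^{-1/2}$. Put $q=\lfloor\sqrt{R/\zeta}/10\rfloor$. Then $q\to\infty$ and
$$n\delta_2\le\sqrt{\zeta/R}\le1/(10q).$$

This time take the $\omega_1$-axis along $(1,q,q^2)$ and the $\omega_3$-axis along $(q,-1,0)$. The functions
$$\mu_1(y)=n(q,-1,0)\cdot(y-o),\qquad \mu_2(y)=n(0,q,-1)\cdot(y-o)$$
take integer values at voxels, and their common zero set is the $\omega_1$-axis. Their gradients have equal length and are asymptotically orthogonal. Let $A_0$ be a half-space with a thin rib around this axis:
$$A_0=\{\mu_1<\max(-1/2,\ 1/2-|\mu_2|)\}.$$
Its boundary is covered by the three planes $\mu_1=-1/2$ and $\mu_1\pm\mu_2=1/2$. Each is at distance at least $1/(6nq)\ge\delta_2$ from the axis, so every $x_j$ satisfies (G2) for $f_0$. The voxels of $A_0$ are exactly those with $\omega_3<0$ and those on the axis.

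In (16), take $\psi(\omega_2)=\eta^2-\eta\sin^2\omega_2$. Here $\eta\in(0,\delta_1]$ is smaller than $\sin^2\omega_2$ at every voxel of the layer $\omega_3=0$ that is off the axis. Such an $\eta$ exists because $0<|\omega_2|<1$ at these finitely many voxels. Within that layer, $\psi$ is then positive at exactly the voxels on the axis.

The layers are $1/(n\sqrt{q^2+1})>5\delta_1$ apart. So $f_j$ and $f_0$ differ only at voxels on the axis within distance $\rho$ of $x_j$. Consecutive voxels on the axis are between $q^2/n$ and $2q^2/n\le\rho$ apart. The number of differing voxels is therefore at most $1+2R/q^2\le C\zeta$, and again we can take $H$ of order $1/\rho$, which exceeds $n^{1/3}$.

*Case 3: $n^3\delta_3^3\le\zeta$.* Use the original axes, and let $A_0=\{y:y_3<o_3-\delta_3\}$. Choose voxels $x_j$ in the plane $y_3=o_3$ that are more than $14\delta_3$ apart; at least $n^{1/3}$ are available. Let $d_1,d_2,d_3$ be horizontal unit vectors at mutual angles of $120^\circ$. Add a small pyramid to $A_0$:
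$$A_j=A_0\cup\{x_j+u:\ u_3+\max_i d_i\cdot u<2\delta_3\}.$$
The voxel $x_j$ is at distance $\delta_3$ from $A_0$, while $B(x_j,\delta_3)\subset A_j$. So $x_j$ satisfies (G3) for both images, and its intensity differs by $\Delta$. Finally, $A_j\setminus A_0\subset B(x_j,7\delta_3)$, and this ball contains at most $(1+14n\delta_3)^3\le C\zeta$ voxels. ∎
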